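# Worst-case complexity of linear-span Burer–Monteiro methods at rank-deficient minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimization over Hermitian positive semi-definite matrices of rank at most $p$ when the minimizer has rank $r<p$. The cost has zero gradient at the minimizer and is strongly convex and smooth between nearby feasible matrices. We analyze the local, dimension-independent worst-case complexity of linear-span methods for the Burer–Monteiro factorization. These include nonlinear conjugate gradient and L-BFGS with any line search.

Let $\sigma_1\ge\dots\ge\sigma_r$ be the nonzero eigenvalues of the minimizer. For fixed $p-r$ and a fixed, sufficiently large condition number of the cost, reducing the error from $e_0$ to $\varepsilon$ takes
$$\Theta\big(\sqrt{\sigma_1/\sigma_r}\,\log(e_0/\varepsilon)\log(\sigma_r/\varepsilon)\big)$$
gradients. The lower bound assumes $\sigma_a\le2\sigma_{a+1}$. In particular, no such method has a dimension-independent linear rate, even for $r=1$ and $p=2$. For large $p-r$, reducing the error by a constant factor can take $\Omega((p-r)^{1/4})$ gradients, for a cost with condition number $O(\log(p-r))$. Riemannian gradient descent in the embedded metric uses the same gradients and converges linearly on all these problems when started close enough, at a rate determined by the condition number of the cost alone. The hard costs are not quadratic.

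**Keywords:** Burer–Monteiro, Riemannian optimization, Bures–Wasserstein metric, embedded manifold, overparameterization, oracle complexity

## 1 Introduction

### 1.1 Rank-deficient minimizers

Let $\mathcal M$ be the set of $n\times n$ Hermitian positive semi-definite (PSD) matrices of rank at most $p$. We consider
$$\min_{X\in\mathcal M}f(X)$$
and its Burer–Monteiro factorization [2],
$$\min_{Y\in\mathbb C^{n\times p}}F(Y):=f(YY^*),\qquad \nabla F(Y)=2\nabla f(YY^*)Y.$$
The rank $r$ of the minimizer $\hat X$ is often unknown, so one chooses $p>r$.

Zheng, Huang, Vandereycken and Zhang [1] showed that the conjugate gradient method (CG) on $F$ is Riemannian CG for the Bures–Wasserstein metric. They compared this metric with two others, including the embedded one, and asked which is best. In their experiments with $p>r$, both CG and L-BFGS on $F$ slow down, while the other metrics give fast convergence. They explain this through the condition number of the Riemannian Hessian.

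That explanation leaves the question open, for two reasons.

First, a large condition number does not prevent fast convergence when the spectrum is clustered. Indeed, Davis, Drusvyatskiy and Jiang [3] later reached accuracy $\varepsilon$ in $O(\log^2(1/\varepsilon))$ gradients of $F$ just by choosing step sizes well.

Second, the favorable bounds in [1] for $p>r$ rely on Assumption 7.2 there. For $f(X)=\frac12\|X-\hat X\|^2$ it requires $\|\nabla f(X)\|_2/\lambda_p(X)\le1/2$ in the limit, but Weyl's inequality shows that this ratio is at least $1$.

So is the slowdown caused by the algorithms that were tried, or by the metric? In this paper we show that, in the worst case, part of it is caused by the metric. For a fixed number of extra columns we determine how much.

### 1.2 The class of costs

Throughout, $1\le r<p$, and $\hat X\succcurlyeq0$ has nonzero eigenvalues $\sigma_1\ge\dots\ge\sigma_r$. We put
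$$q=p-r,\qquad \chi=\sigma_1/\sigma_r,\qquad e(X)=\|X-\hat X\|,\qquad e(Y)=e(YY^*),$$
where $\|\cdot\|$ is the Frobenius norm. We write
$$D_f(X',X)=f(X')-f(X)-\langle\nabla f(X),X'-X\rangle .$$

**Definition 1.1.** The class $\mathcal F(A,B,\rho)$ consists of the $C^1$ functions $f$ on the Hermitian matrices that have $\hat X$ as their unique global minimizer and satisfy
$$\frac A2\|X'-X\|^2\le D_f(X',X)\le\frac B2\|X'-X\|^2\tag{1.1}$$
for all $X,X'\in\mathcal M$ with $e(X),e(X')\le\rho$.

We call $B/A$ the condition number of the cost. Condition (1.1) is the secant form of Assumption 7.1 in [1], and implies it when $f$ is twice differentiable. Note that $\nabla f(\hat X)=0$.

### 1.3 Two kinds of methods

A *span method* for $F$ is any sequence with
$$Y_k\in Y_0+\operatorname{span}_{\mathbb R}\{\nabla F(Y_0),\dots,\nabla F(Y_{k-1})\}.\tag{1.2}$$
This is the standard model for first-order lower bounds [4]. The coefficients are arbitrary, so line searches are free and the cost need not decrease.

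The model contains gradient descent with any step sizes, momentum methods, nonlinear CG, and BFGS and L-BFGS with scalar initial matrices. By [1, Theorem 5.1] it also contains Riemannian CG for the Bures–Wasserstein metric as defined there. It does not allow preconditioning, rank truncation or weight decay.

The second kind of method is Riemannian gradient descent in the embedded metric. Each of its steps needs one gradient of $F$ and $O(np^2)$ further operations. Both kinds therefore use the same information.

### 1.4 Main results

All results are local and concern the class $\mathcal F(A,B,\rho)$. The upper bounds hold in every dimension. In the lower bounds $n$ grows with the number of steps, as it must.

1. **Embedded metric** (Theorem 3.1). The error falls from $e_0$ to $\varepsilon$ in $O((B/A)^2\log(e_0/\varepsilon))$ steps. The constant is absolute.

2. **Span methods, fixed $q$** (Theorems 4.1 and 5.1). For fixed $B/A\ge Cq$, the optimal number of gradients is
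$$\Theta\big(\sqrt\chi\,\log(e_0/\varepsilon)\log(\sigma_r/\varepsilon)\big).$$
The lower bound assumes $\sigma_a\le2\sigma_{a+1}$ for all $a<r$, which is no restriction when $r=1$. Thus the best guaranteed error after $k$ gradients is $\exp(-\Theta(\sqrt k))$.

3. **Span methods, large $q$** (Theorem 6.1). For any spectrum of $\hat X$ there is a cost with $B/A=O(\log q)$ on which every span method needs $\Omega(q^{1/4})$ gradients to get below $e_0/7$. For small $e_0$, the embedded method needs $O(\log^2q)$ on the same problem. The gap is superpolynomial, even for a rank-one minimizer.

### 1.5 Related work

Sublinear convergence of constant-step gradient descent for $p>r$ was analyzed by Zhuo et al. [5], and Xiong, Ding and Du [6] proved a lower bound for that algorithm. Zhang, Fattahi and Zhang [7] restored linear convergence with a damped preconditioner. Luo and Zhang [8] proved linear convergence of overparameterized Riemannian gradient descent for least squares under a restricted isometry condition. Section 3 adapts their tangent-space argument to our class.

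The alternation of many short steps with one long step in Section 4 is due to Davis, Drusvyatskiy and Jiang [3]; see also [9] for convex functions. Kelner et al. [10] used such schedules for strongly convex functions with separated scales, and proved that each gap between scales costs a logarithmic factor. Their bound suggests the second logarithm above, but their hard functions are quadratics in the variable being optimized. Here the hard function must equal $f(YY^*)$ for a well-conditioned $f$. It is then even in each column and grows quartically in the extra columns, and a span method may exploit both facts.

Our lower bounds use the tridiagonal chains of Nesterov [4] and the zero-chain viewpoint of Carmon et al. [11]. We also use a convex extension theorem [12], whose version for finite sets is the interpolation theorem of [13].

### 1.6 Contributions

The main contributions are Theorems 5.1 and 6.1. To our knowledge they are the first lower bounds for the overparameterized factorization that apply to all span methods. Theorem 4.1 matches the first of them. Compared with [3], it gives the optimal dependence on $\chi$ and needs no smoothness beyond (1.1).

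The hard costs have Lipschitz gradients near $\hat X$ but are not quadratic. We do not prove the lower bounds for least-squares costs, or under dimension-independent bounds on higher derivatives.

### 1.7 Organization of the paper

Section 2 contains notation and two lemmas. Sections 3 and 4 prove the upper bounds, and Sections 5 and 6 the lower bounds. The derivative estimates for Section 5 are in the appendix.

## 2 Notation and preliminaries

Complex matrices form a real vector space with $\langle U,V\rangle=\Re\operatorname{tr}(U^*V)$. The spectral and nuclear norms are $\|\cdot\|_2$ and $\|\cdot\|_*$. We write $P$ and $\hat P$ for the orthogonal projectors onto the ranges of $X$ and $\hat X$, and $P^\perp=I-P$. Unless stated otherwise, $c$ and $C$ are positive absolute constants.

**Lemma 2.1.** Let $f\in\mathcal F(A,B,\rho)$, $X\in\mathcal M$, $e=e(X)$ and $G=\nabla f(X)$. Then
$$\operatorname{tr}(P^\perp\hat XP^\perp)\le e^2/\sigma_r.\tag{2.1}$$
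If $e\le\min(\rho,\sigma_r/4)$, then also
$$\langle G,X-\hat X\rangle\ge Ae^2,\qquad\|G\|_2\le2Be,\qquad\|GP\|\le7Be.\tag{2.2}$$

*Proof.* Put $E=X-\hat X$. Since $P^\perp\hat X=-P^\perp E$, we have $P^\perp\hat XP^\perp=P^\perp E\hat X^\dagger EP^\perp$. This gives (2.1). The first bound in (2.2) follows from $\langle G,E\rangle=D_f(X,\hat X)+D_f(\hat X,X)$.

For $X'\in\mathcal M$ with $e(X')\le e$, the identity
$$\langle G,X'-\hat X\rangle=D_f(\hat X,X)+D_f(X',\hat X)-D_f(X',X)$$
gives
$$|\langle G,X'-\hat X\rangle|\le2Be^2.\tag{2.3}$$
Take $X'=\hat X+eZ$, where $Z\succcurlyeq0$ has unit norm and rank at most $q$. This shows $\|G\|_2\le2Be$. It also shows that the squares of the $q$ largest singular values of $G$ sum to at most $8B^2e^2$.

Next let $g=\|G\hat P\|$, assume $g>0$, and put $t=e/(4g)$. Take
$$X'=(I+tG\hat X^\dagger)\hat X(I+tG\hat X^\dagger)^*=\hat X+t(G\hat P+\hat PG)+t^2G\hat X^\dagger G.$$
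The last term has trace at most $e^2/(16\sigma_r)$, so $e(X')\le e$. Then (2.3) gives $g\le5Be$.

Finally, let $P_r$ be the spectral projector of $X$ for its $r$ largest eigenvalues. From $\hat P^\perp XP_r=\hat P^\perp EP_r$ we get $\|\hat P^\perp P_r\|\le2e/\sigma_r$, and hence $\|GP_r\|\le6Be$. The projector $P-P_r$ has rank at most $q$, so $\|GP\|^2\le(36+8)B^2e^2$. ∎

We use the following theorem from [12]. Suppose that values $\varphi(x)$ and vectors $G(x)$ are given on a subset of a Hilbert space, and put
$$D(x',x)=\varphi(x')-\varphi(x)-\langle G(x),x'-x\rangle.$$
If $D(x',x)\ge|G(x')-G(x)|^2/(2M)$ for all pairs, then there is a convex function on the whole space, with $M$-Lipschitz gradient, that takes the given values and gradients.

**Lemma 2.2.** Suppose that $D(x',x)\ge a|x'-x|^2$ and $D(x',x)\ge|G(x')-G(x)|^2/b$ for all pairs. Then the data extend to an $a$-strongly convex function with $(3a+2b)$-Lipschitz gradient.

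*Proof.* Subtract $\frac a2|x|^2$ from the data. The new $D$ is at least half the old one. The new squared gradient differences are at most $2(a+b)$ times the old $D$. Apply the theorem with $M=2(a+b)$ and add $\frac a2|x|^2$ back. ∎

## 3 Linear convergence in the embedded metric

The Riemannian gradient in the embedded metric is
$$\operatorname{grad}f(X)=GP+PG-PGP.$$
It can be computed from $GP=\frac12\nabla F(Y)Y^\dagger$. Let $\Pi$ be a nearest-point projection onto $\mathcal M$. It keeps the $p$ largest eigenvalues and replaces any negative ones among them by zero. On matrices with at least $p$ positive eigenvalues it gives the usual projection retraction.

**Theorem 3.1.** Let $f\in\mathcal F(A,B,\rho)$, and let $X_0\in\mathcal M$ satisfy $e(X_0)\le\min\{\rho,A\sigma_r/(60B)\}$. Then the iteration
$$X_{k+1}=\Pi\Big(X_k-\frac A{200B^2}\operatorname{grad}f(X_k)\Big)$$
satisfies
$$e(X_{k+1})^2\le\Big(1-\frac{A^2}{800B^2}\Big)e(X_k)^2.$$

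*Proof.* Write $X=X_k$, $e=e(X)$ and $\xi=\operatorname{grad}f(X)$. Lemma 2.1 gives $\|\xi\|\le\sqrt2\|GP\|\le10Be$ and
$$\langle\xi,X-\hat X\rangle=\langle G,X-\hat X\rangle+\langle G,P^\perp\hat XP^\perp\rangle\ge Ae^2-2Be^3/\sigma_r\ge Ae^2/2.$$
Hence the point $Z$ before projection satisfies
$$\|Z-\hat X\|^2\le\big(1-A^2/(400B^2)\big)e^2.$$

Let $X_+=\Pi(Z)$, $e_+=e(X_+)$ and $N=Z-X_+$. Then $e_+\le2e$ and $NX_+=0$. By (2.1) applied to $X_+$,
$$\|Z-\hat X\|^2=e_+^2+\|N\|^2-2\langle N,P_+^\perp\hat XP_+^\perp\rangle\ge e_+^2-e_+^4/\sigma_r^2.$$
Since $e_+^2/\sigma_r^2\le A^2/(900B^2)$, the claim follows. ∎

No assumption on the smallest nonzero eigenvalue of the iterates is needed.

## 4 An optimal span method

**Theorem 4.1.** Let $f\in\mathcal F(A,B,\rho)$ and $\kappa=B/A$. There is $\delta>0$, depending only on $\kappa,\rho,p,\sigma_1,\sigma_r$, with the following property. If $e(Y_0)\le e_0\le\delta$ and $\varepsilon\le e_0/2$, then the span method below reaches $e(Y_k)\le\varepsilon$ for some
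$$k\le C(\kappa,q)\sqrt\chi\,\log(e_0/\varepsilon)\log(\sigma_r/\varepsilon).$$

The method uses the numbers $A,B,q,\sigma_1,\sigma_r,e_0$. Rescale so that $A=\sigma_r=1$ and $f(\hat X)=0$. Put
$$L=5\kappa\chi,\qquad\tau=L^{-1/2},\qquad M=9\kappa^{3/2},\qquad c_*=(qM)^{-2}.$$

**Algorithm 1.** Start with $Y=Y_0$ and $d^2=2\sqrt q\,e_0$. Repeat the following round.

1. Do three runs of Nesterov's method. Each run sets $Z=Y$ and performs $T=\lceil8\sqrt L\log(1/d)\rceil$ steps of
$$W=\frac{Y+\tau Z}{1+\tau},\qquad Y\leftarrow W-\frac1L\nabla F(W),\qquad Z\leftarrow(1-\tau)Z+\tau W-\tau\nabla F(W).$$
2. Set $Y\leftarrow Y-\nabla F(Y)/(qM^2d^2)$, and then $d\leftarrow\sqrt{1-2c_*}\,d$.

In this section $O(\cdot)$ and $o(\cdot)$ refer to $d\to0$, with constants depending on $\kappa,\chi,p$ but not on $n$. The symbol $\tilde O(\cdot)$ also hides powers of $\log(1/d)$.

### 4.1 Local geometry

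Fix $\hat Y\in\mathbb C^{n\times p}$ with $\hat Y\hat Y^*=\hat X$, and define $\mathcal L\Delta=\hat Y\Delta^*+\Delta\hat Y^*$. On Hermitian matrices, $\mathcal L^*H=2H\hat Y$ and $\mathcal L\mathcal L^*H=2(H\hat X+\hat XH)$. So the nonzero singular values of $\mathcal L$ lie in $[\sqrt2,2\sqrt\chi]$.

Let $\mathcal H$ be the range of $\mathcal L^*$, so that $\mathcal H^\perp=\ker\mathcal L$. We write
$$Y=\hat Y+u+v,\qquad u\in\mathcal H,\quad v\in\mathcal H^\perp.$$

**Lemma 4.2.** The following hold in a ball around $\hat Y$ whose radius depends only on $\kappa,\chi,\rho$.

(a) $\nabla F$ is $L$-Lipschitz, and $F$ is $1$-strongly convex along $\mathcal H$.

(b) $\|P_{\mathcal H^\perp}\nabla F(Y)\|\le4\kappa e(Y)\|Y-\hat Y\|$ and $e(Y)\le2\sqrt\chi\|u\|+\|Y-\hat Y\|^2$.

(c) Suppose that $\hat Y$ is a factor of $\hat X$ nearest to $Y$, that $\|Y-\hat Y\|=O(d)$, and that $e(Y)=O(d^2)$. Then $\|u\|=O(d^2)$, $\hat Yv^*=0$, and
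$$YY^*-\hat X=\mathcal Lu+vv^*+R,\qquad\|R\|_*=O(d^3),\qquad\|v\|^2\le\sqrt q\,e(Y)+O(d^3).$$

*Proof.* For $Y'=Y+\Delta$ we have
$$D_F(Y',Y)=D_f(Y'Y'^*,YY^*)+\langle G,\Delta\Delta^*\rangle.$$
By (2.2), the last term is at most $2\kappa e(Y)\|\Delta\|^2$ in absolute value. In a ball of radius $\rho'$, the matrix $Y'Y'^*-YY^*$ differs from $\mathcal L\Delta$ by at most $2\rho'\|\Delta\|$. For small $\rho'$, (1.1) therefore gives $|D_F|\le\frac L2\|\Delta\|^2$, and $D_F\ge\frac12\|\Delta\|^2$ when $\Delta\in\mathcal H$. This proves (a).

For (b), use $\nabla F(Y)=2G\hat Y+2G(Y-\hat Y)$, whose first term lies in $\mathcal H$, and
$$YY^*-\hat X=\mathcal Lu+(u+v)(u+v)^*.$$

In (c), this last identity gives $\|u\|=O(d^2)$ and the bound on $R$. Minimality makes $v$ orthogonal to $\hat Y\Omega$ for every skew-Hermitian $\Omega$. After a unitary change of columns, $\hat Y=[\hat Y_1,0]$ with $\hat Y_1$ of full rank. Then $v=[0,v_2]$ with $\hat Y_1^*v_2=0$. Hence $\hat Yv^*=0$, and $vv^*$ is orthogonal to $\mathcal Lu$ and has rank at most $q$. The bound on $\|v\|$ follows. ∎

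### 4.2 Proof of Theorem 4.1

We show that each round starts with
$$\|v\|\le d,\qquad\|u\|\le d^{3/4}\tag{4.1}$$
for a suitable $\hat Y$. The squared distance from $Y_0$ to the factors of $\hat X$ is at most $\|Y_0Y_0^*-\hat X\|_*\le\sqrt{2p}\,e_0$, by the Powers–Størmer inequality [14]. Lemma 4.2(c) then gives (4.1) for the first round.

**One run.** Suppose a run starts at $\hat Y+u_0+v_0$, with $\|v_0\|\le2d$ and $\|u_0\|\le U_0$. Here $d^2\le U_0=\tilde O(d^{3/4})$.

Let $\phi(u)=F(\hat Y+u+v_0)$, and let $u_*$ minimize $\phi$ on a small ball in $\mathcal H$. We have $0\le\phi(u_*)\le\phi(0)\le\frac\kappa2\|v_0\|^4$. Consequently
$$\|u_*\|=O(d^2),\qquad\nabla\phi(u_*)=0,\qquad e(\hat Y+u_*+v_0)\le\sqrt\kappa\|v_0\|^2.\tag{4.2}$$

Suppose that all points of the run so far have $\|u\|\le U=C_*U_0$ and $\|v\|\le3d$. Each update is a convex combination of earlier points minus a multiple, at most one, of a gradient. By Lemma 4.2(b), the $v$-components stay within
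$$\eta=O\big(TU(U+d)\big)$$
of $v_0$. Note that $\eta=o(U)$ and $\eta=o(d)$.

The $u$-components thus follow Nesterov's method for $\phi$, with gradient errors at most $L\eta$. An exact step multiplies
$$V=\phi(u_Y)-\phi(u_*)+\tfrac12\|u_Z-u_*\|^2$$
by at most $1-\tau$ [15]. This standard estimate uses convexity and smoothness only between the points involved. Since $\sqrt V$ is $O(1)$-Lipschitz in $(u_Y,u_Z)$,
$$\sqrt{V_k}\le(1-\tau)^{k/2}\sqrt{V_0}+O(\eta),\qquad\sqrt{V_0}=O(U_0).$$
For a large constant $C_*$, the assumed bounds therefore persist throughout the run. At its end,
$$\|u-u_*\|=O(d^4+\eta),\qquad\|v-v_0\|\le\eta.$$

**Three runs.** We may take $U_0$ of orders $d^{3/4}$, $d^{3/2}$ and $d^2$ in turn, up to logarithms. The corresponding $\eta$ have orders $d^{3/2}$, $d^{5/2}$ and $d^3$. By (4.2) and Lemma 4.2(a), the point $Y$ after step 1 satisfies
$$\|Y-\hat Y\|\le(1+o(1))d,\qquad e(Y)\le2\sqrt\kappa\,d^2,\qquad\|\nabla F(Y)\|=\tilde O(d^3).\tag{4.3}$$

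**The long step.** Replace $\hat Y$ by a factor nearest to $Y$, which preserves (4.3), and apply Lemma 4.2(c). Since $\|G\|_2=O(d^2)$,
$$\langle\nabla F(Y),v\rangle=2\langle G,vv^*\rangle+O(d^5),\qquad\langle G,\mathcal Lu\rangle=\langle\nabla F(Y),u\rangle+O(d^5)=\tilde O(d^5).$$
Combining these with (2.2),
$$\langle\nabla F(Y),v\rangle=2\langle G,YY^*-\hat X\rangle+\tilde O(d^5)\ge\frac2q\|v\|^4-\tilde O(d^5).$$
Lemma 4.2(b) gives $\|P_{\mathcal H^\perp}\nabla F(Y)\|\le Md^3$. With $s=\|v\|^2/d^2\le1+o(1)$, the components after step 2 satisfy
$$\|v_+\|^2/d^2\le s-4c_*s^2+c_*+o(1)\le1-2c_*,\qquad\|u_+\|=\tilde O(d).$$
This is (4.1) for the next round.

By (4.3), the error falls below $\varepsilon$ after $O_{\kappa,q}(\log(e_0/\varepsilon))$ rounds. Each of them uses $O_{\kappa,q}(\sqrt\chi\log(1/\varepsilon))$ gradients. ∎

## 5 A matching lower bound

**Theorem 5.1.** There are absolute constants $c,C>0$ with the following property. Suppose that $B/A\ge Cq$ and that $\sigma_a\le2\sigma_{a+1}$ for $1\le a<r$. Then there are $\rho,\delta>0$, depending only on $q$ and $\sigma_1,\dots,\sigma_r$, such that the following holds whenever
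$$e_0\le\delta,\qquad\varepsilon<e_0/8,\qquad n\ge p+C\sqrt\chi\log^2(\sigma_r/\varepsilon).$$
There exist $f\in\mathcal F(A,B,\rho)$ and $Y_0$ of rank $p$ with $e(Y_0)\le e_0$ such that every span method satisfies
$$e(Y_k)>\varepsilon\qquad\text{for all }k<c\sqrt\chi\,\log(e_0/\varepsilon)\log(\sigma_r/\varepsilon).$$

The idea is as follows. One extra column has entries $y_1,\dots,y_m$ of geometrically decreasing size. Each $y_i$ is tied to a chain of coordinates in the first $r$ columns, which the gradient moves in proportion to $y_i$. Setting $y_i$ to zero therefore creates an error in those columns. Each gradient unties only one more coordinate of the chain. Until chain $i$ is used up, the gradient vanishes on all later levels.

We normalize $\sigma_r=1$ and $\hat X=\operatorname{Diag}(\Sigma,0)$, with $\Sigma=\operatorname{Diag}(\sigma_1,\dots,\sigma_r)$.

### 5.1 A model function

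**Parameters.** Let $\gamma\le1/2$ be a small absolute constant. For $1\le i\le m$ put
$$s_i=s_1\gamma^{i-1},\qquad\theta=1-\frac1{2\sqrt\chi},\qquad w_{il}=\sqrt{s_i}\,\theta^{l-1}\quad(1\le l\le T_i),$$
where $s_1<1$ and $T_i$ is the largest integer with $w_{iT_i}\ge s_i$. Then
$$\tfrac12\sqrt\chi\log\frac1{s_i}\le T_i\le1+\sqrt\chi\log\frac1{s_i},\qquad s_1\le\omega:=\sum_{i,l}w_{il}^2\le4s_1\sqrt\chi.\tag{5.1}$$

The variables are a real vector $x=(x_{il})$ and a real symmetric $m\times m$ matrix $S$, which will be $yy^T$. With $x_{i0}=0$, define
$$|x|_J^2=\langle x,Jx\rangle=4\chi\sum_{i,l}(x_{il}-\theta x_{i,l-1})^2,\qquad\xi_{il}=s_i+\frac{x_{il}}{w_{il}}.$$
The spectrum of $J$ lies in $[1,16\chi]$. We call site $(i,l)$ *tied* if $\xi_{il}=y_i$, that is, if $x_{il}=w_{il}(y_i-s_i)$.

Fix smooth functions with the following properties:

- $b(t)=t$ outside $[1/2,2]$, $b'(1)=0$, and $t/2\le b(t)\le2t$ for $t\ge0$;
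- $\psi(t)=t$ for $t\le2$, and $\psi$ is constant for $t\ge4$;
- $\zeta$ takes values in $[0,1]$, vanishes for $t\le1/64$, and equals $1$ for $t\ge1/32$;
- $\beta(t)=2\sin((t-1)/2)$, so that $\beta'(1)=1$ and $|\beta''|\le1/2$.

**The first term.** It holds $y_i$ at $s_i$ until the previous level is finished. Put
$$a_i=S_{ii}+\sum_lw_{il}^2(\xi_{il}^2-s_i^2),\qquad g_1=0,\qquad g_{i+1}=\zeta\Big(\frac{S_{ii}^2+x_{iT_i}^2}{s_i^4}\Big),$$
$$\Gamma(x,S)=\sum_i\Big(a_i^2-2s_i^4g_i\,\beta(a_i/s_i^2)\Big).$$

**The second term.** It supplies curvature when $y$ is spread over many entries. Let $b_i(\xi)=s_i^2b(\xi^2/s_i^2)$, and let $S_i$ be row $i$ of $S$. Define $\nu(0)=0$ and otherwise
$$\nu(S)=\sum_ib_i\big(|S_i|/\|S\|^{1/2}\big),\qquad\text{so that}\quad\nu(yy^T)=\sum_ib_i(y_i).$$
We would like to use $\nu^2$, but tied sites must feel the same force as $y_i$. For this purpose put $h(x,0)=0$ and
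$$h(x,\lambda)=2\lambda^2\sum_{i,l}w_{il}^2\,\psi\big(b_i(\xi_{il})/\lambda\big),\qquad\Phi(x,\nu)=\max_{\lambda\ge0}\{2\lambda\nu-\lambda^2+h(x,\lambda)\}.$$

The model function is
$$\Psi(x,S)=\tfrac12|x|_J^2+\Phi(x,\nu(S))+K\,\Gamma(x,S).$$

**Lemma 5.2.** There are absolute constants $K,\gamma,c_1,C$ such that the following hold when $\omega\le c_1$.

(a) $\Psi$ is $C^1$ and vanishes at $0$ together with its gradient. The maximizer $\lambda$ in $\Phi$ is unique and lies in $[\nu/2,2\nu]$.

(b) On $\mathcal U=\{|x|_J\le c_1,\ \|S\|\le c_1\}$, the gradient of $\Psi$ is $C$-Lipschitz for the norm $(|x|_J^2+\|S\|^2)^{1/2}$.

(c) For each unit vector $u$, the function $(x,t)\mapsto\Psi(x,tuu^T)$, with $t\ge0$, is $\frac12$-strongly convex within $\mathcal U$ for the norm $(|x|_J^2+t^2)^{1/2}$.

The proof is in the appendix.

### 5.2 One site per gradient

Let $y^0=(s_1,\dots,s_m)$. For $0\le t\le T_j$ define the subspace
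$$\mathcal V_{j,t}=\{(x,y):\ y_i=0\text{ and }x_{il}=0\text{ for }i>j,\quad x_{jl}=w_{jl}y_j\text{ for }l>t\}.$$
These subspaces increase with $t$, and $\mathcal V_{j,T_j}\subset\mathcal V_{j+1,0}$.

**Lemma 5.3.** Let $t<T_j$ and $(x,y)\in(0,y^0)+\mathcal V_{j,t}$. Then
$$y_j^4+x_{jT_j}^2\ge s_j^4/16,\tag{5.2}$$
and the gradient of $(x,y)\mapsto\Psi(x,yy^T)$ at this point lies in $\mathcal V_{j,t+1}$.

*Proof.* The sites $(j,l)$ with $l>t$ are tied, so $|x_{jT_j}|\ge s_j|y_j-s_j|$. One of $|y_j|$ and $|y_j-s_j|$ is at least $s_j/2$, which gives (5.2). The same bound holds on every later level, where $y_i=s_i$. Hence each $g_i$ with $i>j$ equals $1$ near the point. We now check the three terms of $\Psi$ separately.

*The term $|x|_J^2$.* The residual $x_{jl}-\theta x_{j,l-1}$ vanishes for $l\ge t+2$, and so do all residuals on later levels. So the derivatives with respect to these coordinates vanish. The term does not depend on $y$.

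*The term $\Gamma$.* For $i>j$ we have $a_i=s_i^2$, so $\partial\Gamma/\partial a_i=2s_i^2-2s_i^2\beta'(1)=0$. All derivatives on later levels therefore vanish. Level $j$ enters only through $a_j$, and at a tied site
$$\frac{\partial a_j}{\partial x_{jl}}=2w_{jl}\xi_{jl}=w_{jl}\frac{\partial a_j}{\partial y_j}.$$

*The term $\Phi$.* If $y=0$, its gradient vanishes. Otherwise, at the maximizing $\lambda$,
$$\frac{\partial\Phi}{\partial y_i}=2\lambda b_i'(y_i),\qquad\frac{\partial\Phi}{\partial x_{il}}=2\lambda w_{il}\,\psi'\big(b_i(\xi_{il})/\lambda\big)\,b_i'(\xi_{il}).$$
For $i>j$ both vanish, because $b_i'(s_i)=0$. At a tied site of level $j$ we have $b_j(\xi_{jl})=b_j(y_j)\le\nu\le2\lambda$. So $\psi'=1$ there, and the second derivative listed is $w_{jl}$ times the first. ∎

### 5.3 A strongly convex extension

Lemma 5.2 gives convexity only along rays in $S$. We obtain the other directions from a term that vanishes on rank-one matrices. Let
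$$\mathcal C=\{(x,yy^T)\in\mathcal U\},\qquad\|(x,S)\|_\circ^2=|x|_J^2+\|S\|^2+(\operatorname{tr}S)^2.$$

**Lemma 5.4.** There is a function $\varphi$ on the whole $(x,S)$-space that is $c$-strongly convex and has $C$-Lipschitz gradient for $\|\cdot\|_\circ$, and is minimized at $0$ with value $0$. Whenever $(x,yy^T)\in\mathcal C$, the functions $\varphi(x,yy^T)$ and $\Psi(x,yy^T)$ have the same gradient in $(x,y)$.

*Proof.* Let $\varphi_0=\Psi+\alpha(\|S\|^2-(\operatorname{tr}S)^2)$. Take two points of $\mathcal C$, with $S=tuu^T$ and $S'=t'u'u'^T$ for unit vectors $u,u'$. Put
$$\ell^2=|x'-x|_J^2+(t'-t)^2,\qquad\tau^2=\|S'-S\|^2-(t'-t)^2=2tt'(1-\langle u,u'\rangle^2).$$
The added term contributes exactly $\alpha\tau^2$ to $D_{\varphi_0}$.

Rotate the smaller of $S$ and $S'$ onto the ray of the larger. This moves it by at most $\tau$ and keeps it in $\mathcal U$. By Lemma 5.2(c), the new pair has $D_\Psi\ge\ell^2/4$. By Lemma 5.2(b), the rotation changes $D_\Psi$ by at most $C(\ell\tau+\tau^2)$. For a large absolute constant $\alpha$, we obtain
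$$D_{\varphi_0}\ge\tfrac18(\ell^2+\tau^2)\ge\tfrac1{16}\|(x'-x,S'-S)\|_\circ^2.$$
The gradient of $\varphi_0$ is $C$-Lipschitz on $\mathcal U$ for $\|\cdot\|_\circ$. Apply Lemma 2.2 to the values and gradients of $\varphi_0$ on $\mathcal C$, in the Hilbert norm $\|\cdot\|_\circ$. The remaining claims hold because $0\in\mathcal C$ and the added term vanishes identically for $S=yy^T$. ∎

### 5.4 The matrix cost

Partition $X$ so that $X_{11}$ is $r\times r$. For $X_{11}\succ0$ use the coordinates
$$\Theta(X)=(X_{11}-\Sigma,\ Z,\ S),\qquad Z=X_{21}X_{11}^{-1/2},\qquad S=X_{22}-ZZ^*,$$
with squared norm $\|X_{11}-\Sigma\|^2+2\|Z\Sigma^{1/2}\|^2+\|S\|^2$. The derivative of $\Theta$ at $\hat X$ is an isometry. If $X\in\mathcal M$, the Schur complement $S$ is PSD of rank at most $q$.

Among the last $n-r$ rows, reserve $m$ rows for $y$ and $q-1$ spare rows. Reserve one further row for each vector of an orthonormal eigenbasis of $J$. By the assumption on the spectrum, each eigenvalue of $J$ lies in $[\sigma_a,16\sigma_a]$ for some $a$. Place the corresponding coefficient of $x$ in its own row and in column $a$. This defines a linear isometry $x\mapsto Z(x)$ with
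$$\|Z(x)\Sigma^{1/2}\|^2\le|x|_J^2\le16\|Z(x)\Sigma^{1/2}\|^2.\tag{5.3}$$

For a general $X$, read $x$ from the real parts of these entries of $Z$. Let $S_0$ be the real part of the block of $S$ on the $y$-rows. Define
$$\tilde f(X)=\varphi(x,S_0)+\tfrac12\|\Theta(X)\|_{\rm rest}^2,$$
where the last term contains all the other real coordinates of $\Theta(X)$.

We have $\tilde f\ge c\|\Theta\|^2$. So there is an absolute $\ell_0>0$ such that $\tilde f\le2\ell_0$ implies $(x,S_0)\in\mathcal U$ and $X_{11}\succcurlyeq I/2$. Choose a smooth nondecreasing $\vartheta$ that is the identity on $[0,\ell_0]$ and constant on $[2\ell_0,\infty)$. Put $f=\vartheta\circ\tilde f$, and give $f$ the same constant value where $X_{11}\not\succ0$. Then $f$ is $C^1$, and $\hat X$ is its unique global minimizer.

**Lemma 5.5.** We have $f\in\mathcal F(c,Cq,\rho)$ for some $\rho>0$ depending only on $q$ and $\Sigma$.

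*Proof.* Let $X,X'\in\mathcal M$ lie within distance $\rho$ of $\hat X$, and write $\Delta=X'-X$. For small $\rho$, $f$ and $\tilde f$ have the same values and gradients at these points.

The matrix $S'-S$ has at most $q$ positive and $q$ negative eigenvalues. Hence $|\operatorname{tr}(S_0'-S_0)|\le\sqrt q\,\|S'-S\|$. By Lemma 5.4 and (5.3), the quantity $D_{\tilde f}$, computed in the coordinates $\Theta$, lies between $c\|\Theta'-\Theta\|^2$ and $Cq\|\Theta'-\Theta\|^2$.

Near $\hat X$, the second derivative of $\Theta$ is bounded in terms of $\Sigma$ alone. This remains true when the $S$-component is measured in the nuclear norm, since its nonlinear part is $ZZ^*$. So $\|\Theta'-\Theta\|=(1+O_\Sigma(\rho))\|\Delta\|$. Passing to the coordinates $X$ adds to $D_{\tilde f}$ the pairing of the gradient with $\Theta'-\Theta-\mathrm D\Theta(X)[\Delta]$. This is $O_{\Sigma,q}(\rho)\|\Delta\|^2$. Choose $\rho$ small. ∎

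For $z\in\mathbb R^{q-1}$ define
$$Y(x,y,z)=\begin{bmatrix}\Sigma^{1/2}&0\\Z(x)&V\end{bmatrix}.$$
The first column of $V$ carries $y$ in the $y$-rows. Its other columns carry $\operatorname{Diag}(z)$ in the spare rows. The map $(x,y,z)\mapsto Y(x,y,z)$ is an affine isometry, and we call its image the slice. On the slice,
$$F=\vartheta\Big(\varphi(x,yy^T)+\tfrac12\sum_iz_i^4\Big).\tag{5.4}$$

**Lemma 5.6.** At every point of the slice, $\nabla F$ is parallel to the slice.

*Proof.* Consider the larger set of matrices $\left[\begin{smallmatrix}H&0\\Z&V\end{smallmatrix}\right]$ with $H$ Hermitian positive definite and $Z,V$ arbitrary. On it, $\Theta=(H^2-\Sigma,Z,VV^*)$. Let $N$ be the gradient of the restriction of $F$ to this set, at a point $Y$ of the slice. The definition of $\tilde f$ shows directly that $N$ is parallel to the slice.

Different columns of the slice occupy disjoint rows, so $Y^*N$ is real and diagonal. Thus $N$ is orthogonal to $Y\Omega$ for every skew-Hermitian $\Omega$. So is $\nabla F(Y)$, by unitary invariance. These directions and the tangent space of the larger set together span $\mathbb C^{n\times p}$. Hence $\nabla F(Y)=N$. ∎

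### 5.5 Proof of Theorem 5.1

Take $s_1^2=e_0/2$. Choose $\delta\le\rho$ small enough that $\omega\le c_1$, using (5.1). Let $m\ge1$ be the largest integer with $s_m^2/4>\varepsilon$. The required number of rows is then within the stated bound on $n$.

Start at $Y_0=Y(0,y^0,z^0)$, where the entries of $z^0$ are nonzero and sufficiently small. Since $|y^0|^2\le\frac43s_1^2$, this matrix has rank $p$ and $e(Y_0)\le e_0$. After multiplying $f$ by a constant, Lemma 5.5 gives $f\in\mathcal F(A,B,\rho)$.

By Lemma 5.6, every span method stays in the slice. Consider (5.4). Either $\vartheta'=0$ and the gradient vanishes, or $(x,yy^T)\in\mathcal C$. In the second case, Lemma 5.4 shows that the $(x,y)$-part of the gradient is a multiple of the gradient in Lemma 5.3.

By induction, if $k=T_1+\dots+T_{j-1}+t$ with $0\le t<T_j$, then the $(x,y)$-part of $Y_k$ lies in $(0,y^0)+\mathcal V_{j,t}$. The matrix $Y_kY_k^*-\hat X$ has a diagonal entry $y_j^2$ and an off-diagonal block $Z(x)\Sigma^{1/2}$. So (5.2) gives
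$$e(Y_k)^2\ge y_j^4+|x|^2\ge s_j^4/16>\varepsilon^2.$$
This holds for all $k<\sum_{i\le m}T_i$. Since $\log(1/s_i)$ is a positive arithmetic progression, (5.1) yields
$$\sum_{i\le m}T_i\ge\tfrac14\sqrt\chi\,m\log(1/s_m)\ge c\sqrt\chi\,\log(e_0/\varepsilon)\log(1/\varepsilon).$$
∎

## 6 A polynomial lower bound for many extra columns

When $q$ is large, the extra columns can create a wide spectrum by themselves.

**Theorem 6.1.** Let $\sigma_1,\dots,\sigma_r$ and $e_0>0$ be arbitrary, and suppose that $N=\lfloor(q/34)^{1/4}\rfloor\ge2$. For all sufficiently large $n$, there exist $f\in\mathcal F(A,B,e_0)$ with $B/A\le C\log q$, and $Y_0$ of rank $p$ with $e(Y_0)\le e_0$, such that every span method satisfies
$$e(Y_k)\ge\frac{e_0}7\ge\frac{d_0^2}{35N^2}\qquad\text{for all }k<N.$$
Here $d_0$ is the distance from $Y_0$ to the factors of $\hat X$.

For span methods whose errors never exceed $2e_0$, the same bound holds with a cost that is $A$-strongly convex and has $B$-Lipschitz gradient on the whole space of Hermitian matrices.

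For $e_0\le A\sigma_r/(60B)$, Theorem 3.1 applies to this problem and reaches error $\varepsilon$ in $O(\log^2q\,\log(e_0/\varepsilon))$ steps.

### 6.1 A chain distributed over scales

Let $\Lambda$ be the Laplacian of the path with $N$ vertices. In this section put
$$J=\tfrac15(\Lambda+N^{-2}I),\qquad Q(z)=\tfrac12\langle z,Jz\rangle.$$
The spectrum of $J$ lies in $[1/(5N^2),1]$. Let $m$ be the largest integer with $2^m\le5N^2$, and put $s=\sqrt{m+1}$. After rescaling $X$ we may assume that $e_0=7s$.

Let $\mathbf e_1,\dots,\mathbf e_N$ be the coordinate vectors. Choose $z^0$ to be the positive multiple of $J^{-1}\mathbf e_1$ with $Q(z^0)=s$, and put
$$\mathcal Z=\{z\in\mathbb R^N:\ z_N=z_N^0\}.$$

**Lemma 6.2.** We have $Q(z)\ge s/4$ on $\mathcal Z$.

*Proof.* The vector $u=(\Lambda+N^{-2}I)^{-1}\mathbf e_1$ is positive. Summing its equations shows that its mean is $N$ and that
$$u_i-u_{i+1}=N^{-2}\sum_{l>i}u_l.$$
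So $u$ is decreasing, $u_1\ge N$, and $u_i-u_{i+1}\le(N-i)/N$. Hence $u_N\ge u_1/2$.

By Cauchy–Schwarz, $z_N^2\le2Q(z)(J^{-1})_{NN}$. By symmetry, $(J^{-1})_{NN}=(J^{-1})_{11}$. Together these give $Q(z)\ge(u_N/u_1)^2Q(z^0)$. ∎

For $0\le b\le m$, let $E_b$ be the spectral subspace of $J$ for the interval $(2^{-b-1},2^{-b}]$. Write $z^{(b)}$ for the component of $z$ in $E_b$, and put $v_b=2^{-b/2}z^{(b)}$. Then
$$Q(z)=\sum_bQ_b(v_b),\qquad Q_b(v)=\tfrac12\langle v,H_bv\rangle,\qquad\tfrac12I\preccurlyeq H_b\preccurlyeq I.$$

Let $\mathcal W$ be the Euclidean space of tuples $W=(W_b)$, where $W_b$ is a symmetric matrix on $\mathbb R\oplus E_b$. Denote the first column of $W_b$ by $(\mu_b,v_b)$. Define
$$\varphi_0(W)=\sum_b(2-\mu_b)Q_b(v_b),\qquad W(z)_b=\begin{bmatrix}1\\v_b\end{bmatrix}\begin{bmatrix}1\\v_b\end{bmatrix}^T.$$
At $W(z)$, the value of $\varphi_0$ is $Q(z)$. Its gradient $G$ satisfies
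$$G_b=\begin{bmatrix}-Q_b(v_b)&\frac12(H_bv_b)^T\\\frac12H_bv_b&0\end{bmatrix},\qquad2G_b\begin{bmatrix}1\\v_b\end{bmatrix}=\begin{bmatrix}0\\H_bv_b\end{bmatrix},\qquad\langle G,W(z)\rangle=Q(z).\tag{6.1}$$
Also $\|W(z)\|^2=\sum_b(1+|v_b|^2)^2\ge s^2$. At $z^0$ we have $\sum_b|v_b|^2\le4s$, so $\|W(z^0)\|\le6s$.

**Lemma 6.3.** There is a $(c/s)$-strongly convex function $\varphi$ on $\mathcal W$ with $Cs$-Lipschitz gradient that is minimized at $0$ with value $s/8$. It agrees with $\varphi_0$, in value and gradient, at every $W(z)$ with $z\in\mathcal Z$ and $\|W(z)\|\le14s$.

*Proof.* We apply Lemma 2.2 to these points together with $0$, where we prescribe the value $s/8$ and the gradient $0$.

At each of the points $W(z)$ we have $|v_b|^2\le14s$. For two of them, write $\Delta v$ for the difference of the vectors $(v_b)$. Then
$$D=\sum_bQ_b(\Delta v_b)\ge\tfrac14|\Delta v|^2,\qquad\|\Delta W\|^2+\|\Delta G\|^2\le Cs|\Delta v|^2.$$

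For a pair consisting of $W=W(z)$ and $0$, (6.1) and Lemma 6.2 give
$$D(0,W)=s/8,\qquad D(W,0)=Q(z)-s/8\ge s/8,\qquad\|G\|\le\|W\|\le14s.$$
So in all cases $D\ge(c/s)(\|\Delta W\|^2+\|\Delta G\|^2)$. ∎

### 6.2 Proof of Theorem 6.1

Take $\hat X=\operatorname{Diag}(\Sigma,0)$. For each $b$, reserve $4^b$ disjoint blocks of $1+\dim E_b$ rows, outside the first $r$ rows. Let $\iota(W)$ be the block-diagonal matrix with $2^{-b}W_b$ in each of these $4^b$ blocks. Then $\iota$ is a linear isometry. Define
$$f(X)=\varphi(\iota^*X)+\tfrac12\|X-\hat X-\iota\iota^*X\|^2.$$
This cost is globally strongly convex and smooth, is minimized at $\hat X$, and has $B/A\le Cs^2\le C\log q$.

Consider factors $Y$ of the following form.

- The first $r$ columns are $\left[\begin{smallmatrix}\Sigma^{1/2}\\0\end{smallmatrix}\right]$.
- Each reserved block of type $b$ has its own column, equal to $(2^{-b/2},\,2^{-b}z^{(b)})$ on that block and zero elsewhere. This uses $\sum_b4^b\le34N^4\le q$ columns.
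- Each remaining column has a single real entry in a row of its own.

For such a factor $\iota^*(YY^*)=W(z)$, so $e(Y)\ge s=e_0/7$. Let $Y_0$ correspond to $z^0$, with sufficiently small nonzero entries in the remaining columns. It has rank $p$ and $e(Y_0)\le7s$. Apart from those small entries, its last $q$ columns have squared norm
$$\sum_b2^b(1+|v_b|^2)\le6s\,2^m\le30N^2s.$$
Therefore $d_0^2\le5N^2e_0$.

Suppose that $z\in\mathcal Z$ and $e(Y)\le2e_0$. By Lemma 6.3 and (6.1), $\nabla F(Y)$ vanishes on the first $r$ columns and equals $(0,\,2^{-b}(Jz)^{(b)})$ on each column of type $b$. On the remaining columns it is supported on their single entries. So the form of $Y$ is preserved, and the gradient in the variable $z$ is $Jz$.

The matrix $J$ is tridiagonal and $Jz^0$ is a multiple of $\mathbf e_1$. By induction, $Y_k$ has the form above with
$$z\in z^0+\operatorname{span}\{\mathbf e_1,\dots,\mathbf e_k\}\subset\mathcal Z\qquad(k<N).$$
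This proves the last statement of the theorem.

To remove the restriction on the errors, choose a smooth $\vartheta\ge s/6$ with $\vartheta(t)=t$ for $t\ge s/5$. Choose also a smooth cutoff $\eta:\mathcal W\to[0,1]$ that equals $1$ for $\|W\|\le7s$ and $0$ for $\|W\|\ge14s$. Replace $\varphi$ by
$$\eta\varphi+(1-\eta)\,\vartheta\circ\varphi_0.$$
The new cost is unchanged where $e(X)\le e_0$, and $\hat X$ is still its unique global minimizer. The new function agrees with $\varphi_0$ to first order at $W(z)$ for *every* $z\in\mathcal Z$. The same induction now applies to every span method. ∎

## 7 Conclusion

For the costs of Definition 1.1, the choice between the Bures–Wasserstein and embedded metrics changes the local worst-case complexity. The embedded method converges linearly at a rate independent of $p$ and of the spectrum of the minimizer.

For span methods on the factorization, with fixed $q$ and fixed $B/A\ge Cq$, the worst case costs an additional factor of exactly the order $\sqrt\chi\log(\sigma_r/\varepsilon)$. With many extra columns and a logarithmic condition number, the cost can be polynomial in the number of those columns. No choice of step sizes, momentum or memory within (1.2) avoids these losses.

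It remains open whether the lower bounds hold for least-squares costs, and whether Theorem 6.1 holds with bounded $B/A$.

## Appendix A. Proof of Lemma 5.2

The constants in this appendix are absolute and uniform in $\gamma\le1/2$. We use $|x|\le|x|_J$, and write $(\dot x,\dot S)$ for a direction of differentiation.

### A.1 The function $\nu^2$

The functions $b_i$ are smooth and even, with
$$\xi^2/2\le b_i(\xi)\le2\xi^2,\qquad|b_i'(\xi)|\le C|\xi|,\qquad|b_i''(\xi)|\le C.$$
So $V\mapsto\sum_ib_i(|V_i|)$ has gradient of norm at most $C\|V\|$ and Hessian of norm at most $C$. Composing with $V=S/\|S\|^{1/2}$ gives, for $S\ne0$,
$$\|S\|/2\le\nu\le2\|S\|,\qquad\|\nabla\nu\|\le C,\qquad\|\nabla^2\nu\|\le C/\|S\|.\tag{A.1}$$
Hence $\nu^2$ has a $C$-Lipschitz gradient, which vanishes at $0$.

On the ray $S=tuu^T$, put $\pi_i=u_i^2$, so that $\nu=\sum_is_i^2b(t\pi_i/s_i^2)$. Let $I$ be the set of indices with $t\pi_i/s_i^2\in[1/2,2]$. Because the $s_i$ decrease geometrically,
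$$\sum_{i\in I}\pi_i\le6\max_i\pi_i\le6|\pi|.$$
Outside $I$ the summands of $\nu$ equal $t\pi_i$. Therefore $|\nu'-1|+t|\nu''|\le C|\pi|$, and
$$(\nu^2)''\ge2-C|\pi|\ge1-C_1|\pi|^2\tag{A.2}$$
for an absolute constant $C_1$. We fix $K=4C_1$.

### A.2 The difference $\Phi-\nu^2$

The function $\psi$ is bounded. Its derivatives at $b_i(\xi_{il})/\lambda$ vanish unless $\xi_{il}^2\le8\lambda$. Direct differentiation, with $\partial\xi_{il}/\partial x_{il}=1/w_{il}$, gives for $\lambda>0$
$$|h_\lambda|\le C\omega\lambda,\qquad|h_{\lambda\lambda}|\le C\omega,$$
$$|h_x|\le C\sqrt\omega\,\lambda^{3/2},\qquad|h_{x\lambda}|\le C\sqrt{\omega\lambda},\qquad\|h_{xx}\|_2\le C\lambda.$$
The last bound uses that $h_{xx}$ is diagonal.

For small $\omega$, the function maximized in $\Phi$ is strictly concave. Its maximizer solves $\lambda=\nu+h_\lambda/2$, so $\lambda=(1+O(\omega))\nu$. For $\nu>0$ we have $\Phi_\nu=2\lambda$ and $\Phi_x=h_x$. Implicit differentiation gives
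$$\Phi_{\nu\nu}=\frac4{2-h_{\lambda\lambda}},\qquad\Phi_{x\nu}=\frac{2h_{x\lambda}}{2-h_{\lambda\lambda}},\qquad\Phi_{xx}=h_{xx}+\frac{h_{x\lambda}h_{x\lambda}^T}{2-h_{\lambda\lambda}}.$$

Put $R(x,S)=\Phi(x,\nu(S))-\nu(S)^2$. By these formulas and (A.1), for $S\ne0$,
$$\|\nabla^2R\|\le C(\omega+\|S\|).\tag{A.3}$$
As $S\to0$ we have $R=O(\|S\|^2)$ and $\nabla R=O(\|S\|)$. So $R$ is $C^1$ everywhere, with zero gradient on $\{S=0\}$. Its gradient is $Cc_1$-Lipschitz on $\mathcal U$.

### A.3 The function $\Gamma$

We have $a_i=S_{ii}+\sum_l(2s_iw_{il}x_{il}+x_{il}^2)$. Write $x_i=(x_{il})_l$. On $\mathcal U$,
$$|a_i|\le Cc_1,\qquad|\dot a_i-\dot S_{ii}|\le Cc_1|\dot x_i|,\qquad\ddot a_i=2|\dot x_i|^2.$$
Regard the $i$th summand of $\Gamma$ as a function of $(a_i,g_i)$. Its partial derivatives satisfy
$$1\le\partial_{aa}\le3,\qquad|\partial_a|\le Cc_1,\qquad|\partial_g|\le4s_i^4,\qquad|\partial_{ag}|\le2s_i^2,\qquad\partial_{gg}=0.$$
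With $\varrho_i^2=\dot S_{ii}^2+\dot x_{iT_i}^2$, we also have
$$|\dot g_{i+1}|\le C\varrho_i/s_i^2,\qquad|\ddot g_{i+1}|\le C\varrho_i^2/s_i^4.$$
So the terms involving derivatives of $g_{i+1}$ are bounded by $C\gamma^2(\dot a_{i+1}^2+\varrho_i^2)$.

Summing over $i$ shows that the Hessian of $\Gamma$ is bounded by $C$ on $\mathcal U$. For small $\gamma$ it also gives
$$\ddot\Gamma\ge\tfrac14\sum_i\dot S_{ii}^2-C(\gamma^2+c_1)|\dot x|^2.\tag{A.4}$$
Near $0$ all the $g_i$ vanish, so $\Gamma$ and its gradient vanish at $0$.

### A.4 Completion of the proof

The estimates above prove (a) and (b). On a ray, $\sum_i\dot S_{ii}^2=|\pi|^2\dot t^2$. So the positive term in (A.4), multiplied by $K=4C_1$, cancels the negative term in (A.2). Together with (A.3), this gives
$$\ddot\Psi\ge|\dot x|_J^2+\dot t^2-C(1+K)(\gamma^2+c_1)(|\dot x|^2+\dot t^2).$$
Choosing $\gamma$ and $c_1$ small proves (c). ∎
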